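# On the Convergence Rates at Which Cross-Validation Becomes Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Altman and Léger showed that a validation sample, or an adjusted residual sum of squares, chooses optimally between asymptotically Normal location estimators that converge more slowly than the square root of the sample size. We show that this does not extend to leave-one-out cross-validation, and we find how slow the rate must be.

The setting is a one-way layout with $K\to\infty$ groups of $n$ observations and total size $N=nK$. The same $\sqrt n$-differentiable location estimator is used in every group, so the rate is $\sqrt n=N^p$. Leaving out $d$ observations per group, with $n-d\to\infty$, is loss optimal for all pairs with unequal asymptotic variances if and only if $Kd/n$ is bounded away from zero. For $d=1$ this means $p\le1/4$.

The failure also occurs for a classical estimator. Take the $L_q$ estimator with $1/2<q<1$, smooth symmetric unimodal errors with all moments, and $d=o(n)$. Cross-validation makes the proper adjustment to the residual sum of squares when $K^2d\gg n^{4(1-q)/(3-2q)}$, and asymptotically no adjustment when $K^2d\ll n^{4(1-q)/(3-2q)}$. For example, with Normal errors and $3/8<p<1/2$, leave-one-out prefers the $L_{3/4}$ estimates to the group means with probability tending to 1, although their loss is 2.7 times as large.

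**Keywords:** cross-validation, differentiable statistics, loss optimality, M-estimators, one-way layout, rate of convergence

## 1 Introduction

Cross-validation (CV) is widely used to choose among estimators because it needs no formula for the optimism of the residual sum of squares. Its behavior is usually summarized in terms of convergence rates. It is unreliable for comparing estimators that converge at the parametric rate, and reliable for comparing slower ones.

Stone (1977a) gave an example of the first kind, and Li (1987) proved results of the second kind for linear estimators. Altman and Léger (1995) explained the contrast through the cross-product term of the prediction loss. They considered asymptotically Normal location estimators converging at the $p$th power of the sample size. They proved that a validation sample and an adjusted residual sum of squares are loss optimal whenever $p<1/2$, but they studied CV itself only for $p=1/2$. For smooth estimators, leave-one-out CV behaves like an adjusted measure of fit (Stone, 1977b), so one might expect the same boundary.

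Yang (2007) proved that CV picks the better of two general regression procedures if, under regularity conditions, the validation size times the larger loss tends to infinity. See also Wager (2019) and Lei (2025). In the other direction, Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2025, 2026) gave lower bounds on the error of CV as an estimate of the risk of a classifier. Their examples include the majority rule, whose instability is confined to rare samples. Such bounds do not say which of two regular estimators CV will select.

In this article we study the location problem with many groups, in which every rate $p<1/2$ arises from ordinary estimators. We first show that a validation size of the order required by Yang is necessary, even after averaging over all splits. We then exhibit fixed, asymptotically Normal M-estimators for which the adjustment made by CV, although asymptotically unbiased, converges in probability to the wrong constant. We locate the threshold at which this happens. We know of no earlier example of either kind.

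Section 2 contains the two threshold theorems. Section 3 applies the second to particular selection problems, and Section 4 concludes.

## 2 Non-optimality of Cross-Validation at Slow Rates of Convergence

Let $y_{ik}=\theta_k+\epsilon_{ik}$ for $i\le n$ and $k\le K$, where the errors are i.i.d. from $F$ with mean 0 and variance $\sigma^2$. A translation equivariant estimator $\hat\theta$, symmetric in the observations, is applied to each group. We may therefore take every $\theta_k=0$. We omit the group index, and write $\operatorname{ave}$ for the average of a one-group quantity over the $K$ groups. The estimation loss is $\operatorname{ave}\hat\theta^2$.

Following Shao and Wu (1989) and Altman and Léger, call $\hat\theta$ *differentiable* if

$$\hat\theta=\hat\tau+R_n,\qquad \hat\tau=\frac1n\sum_{i=1}^nh(y_i),\qquad Eh=0,\qquad 0<\sigma_h^2=Eh^2<\infty,\qquad ER_n^2=o(1/n).$$

Then $n\hat\theta^2$ is uniformly integrable, so $n\operatorname{ave}\hat\theta^2\to\sigma_h^2$ in probability as $K\to\infty$. If $n\asymp N^{2p}$, where $N=nK$, the rate of convergence is $N^p$.

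A criterion is *loss optimal* if the ratio of the selected loss to the smallest loss tends to 1 in probability. For two differentiable estimators with unequal asymptotic variances and $K\to\infty$, this means that the one with smaller variance is chosen with probability tending to 1.

Put $r=n-d$. Let $E_S$ and $P_S$ refer to a uniformly chosen subset $S\subset\{1,\dots,n\}$ of size $r$, with the data held fixed. Let $D$ be the complement of $S$, and let $\hat\theta^S$ be the estimate computed from $S$. With $Q=n^{-1}\sum y_i^2$,

$$CV_d=E_S\,\frac1d\sum_{i\in D}(y_i-\hat\theta^S)^2=Q-2E_S(\bar y_D\hat\theta^S)+E_S(\hat\theta^S)^2,\tag{1}$$

$$RSS=\frac1n\sum_{i=1}^n(y_i-\hat\theta)^2=Q-2\bar y\hat\theta+\hat\theta^2.\tag{2}$$

The selection criterion is $\operatorname{ave}CV_d$. For $d=1$ it is ordinary leave-one-out CV on the $N$ observations. Limits are taken along any sequence of designs $(n,K,d)$ with $r$ strictly increasing. We write $\ell=\sqrt d/n$. The letters $c$ and $C$ denote positive constants that do not depend on the design.

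The first theorem determines when differentiability alone guarantees optimality. Apart from the boundary case and the regularity conditions, part (a) is the condition of Yang (2007). Part (b) shows that it cannot be improved.

**Theorem 1** *Suppose $K\to\infty$.*

*(a) If $\liminf Kd/n>0$, CV is loss optimal for every pair of differentiable estimators with unequal asymptotic variances.*

*(b) Suppose $Kd/n\to0$ and $F$ is standard Normal. For every $v>1$ there is a differentiable estimator with asymptotic variance $v$, depending on the sequence of designs, that CV prefers to the mean with probability tending to 1.*

**Proof:** (a) Let $s_h^2$ and $s_{yh}$ denote the sample variance and covariance, with divisor $n-1$. The moment formulas for sampling without replacement give

$$r[CV_d(\hat\tau)-Q]=r\hat\tau^2-2r\bar y\hat\tau+\frac dn s_h^2+\frac{2r}{n}s_{yh}.$$

This is uniformly integrable and has mean $\sigma_h^2$. By (1),

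$$CV_d(\hat\theta)-CV_d(\hat\tau)=-2E_S(\bar y_DR^S)+E_S[R^S(2\hat\tau^S+R^S)].\tag{3}$$

The last term has $L^1$ norm $o(1/r)$. Since $\bar y_D$ and $R^S$ are independent, the first term has mean zero and variance at most $4\sigma^2ER_r^2/d$. Therefore

$$r\operatorname{ave}[CV_d(\hat\theta)-Q]\xrightarrow{P}\sigma_h^2\qquad\text{whenever}\qquad \frac{r^2ER_r^2}{Kd}\to0.\tag{4}$$

This proves (a).

(b) Start from $\hat\theta_0=\bar y+Bn^{-1}\sum(y_i-\bar y)^3$, where $1+6B^2=v$. It is differentiable, with $h(y)=y+B(y^3-3y)$ and $ER_n^2=O(n^{-2})$. Thus (4) holds for both $\hat\theta_0$ and $\bar y$. We shall perturb $\hat\theta_0$.

Since $nK\ell^2=Kd/n\to0$, we can choose $w$ with $w/\ell\to\infty$ and $nKw^2\to0$. Let $\operatorname{saw}(x)$ be $x$ minus the nearest multiple of $w$. Put $z_{ij}=(y_i+y_j)/2$ and

$$T_{ij}=nE_S\big[1\{i,j\in S\}\,\bar y_D\operatorname{saw}(\bar y_S-z_{ij})\big].$$

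We claim that $T_{12}\to-1$ in probability. Write $\bar y_S-z_{12}=x-\xi$, with $x=n\bar y/r-z_{12}$ and $\xi=d\bar y_D/r$. Define $e$ by

$$\operatorname{saw}(x-\xi)=\operatorname{saw}(x)-\xi+e.$$

The three terms contribute to $T_{12}$ as follows.

- The first contributes $O_P(w\sqrt n)=o_P(1)$.
- The second contributes $-(n/r)E_S[1\{1,2\in S\}\,d\bar y_D^2]$. This tends to $-1$ because $d=o(n)$.
- Suppose $x$ is at distance at least $\varepsilon w$ from the discontinuities of $\operatorname{saw}$, where $0<\varepsilon<1/2$. Then $e=0$ unless $|\xi|\ge\varepsilon w$, and always $|e|\le w+|\xi|$. Hence $|e|\le2\xi^2/(\varepsilon^2w)$, and the third term contributes $O_P(\ell/w)$.

The supposition in the last case has limiting probability $1-2\varepsilon$, because $x$ is Normal with standard deviation much larger than $w$. The claim follows.

Let $\kappa\to\infty$ so slowly that $\kappa\le K$, $\kappa nKw^2\to0$ and $\kappa P(T_{12}>-1/2)\to0$. Call a pair *close* if $|y_i-y_j|\le b_n$, where $b_n$ is chosen so that the number $H$ of close pairs in a group has mean $\kappa/K$. Disjoint pairs are independent, and two overlapping pairs are both close with probability $O(b_n^2)$. Hence $EH^2=O(\kappa/K)$.

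For samples of size $r$ define

$$\tilde R^S=K\sum_{\{i,j\}\subset S\ \text{close}}\operatorname{saw}(\bar y_S-z_{ij}).$$

Set $\tilde R=0$ at sample sizes that do not occur as $r$. We have $E(\tilde R^S)^2\le C\kappa Kw^2=o(1/r)$, so $\hat\theta_0-\tilde R$ is equivariant and differentiable with asymptotic variance $v$. As in (3),

$$n\operatorname{ave}[CV_d(\hat\theta_0-\tilde R)-CV_d(\hat\theta_0)]=2\sum T_{ij}+o_P(1),$$

where the sum is over the close pairs of all groups.

By Chebyshev's inequality, there are at least $\kappa/2$ such pairs with probability tending to 1. Moreover, $T_{ij}$ depends on $y_i$ and $y_j$ only through their sum, so it is independent of $y_i-y_j$. The expected number of close pairs with $T_{ij}>-1/2$ is therefore $\kappa P(T_{12}>-1/2)\to0$. So the last display tends to $-\infty$ in probability, which with (4) proves (b). ∎

**Remark 1** For $d=1$ and $n\asymp N^{2p}$, the condition in (a) is $p\le1/4$. By contrast, the two criteria for which Altman and Léger proved loss optimality remain optimal here whenever $K\to\infty$. Their cross-product terms are $\bar y^*\hat\theta$, where $\bar y^*$ is the mean of a validation sample of size $n$, and $\bar y\hat\theta$. Both are uniformly integrable after multiplication by $n$, so the law of large numbers applies.

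**Remark 2** The same device works in their one-sample setting. Suppose $F$ is standard Normal, $\hat\theta$ has risk $O(n^{-2p})$ with $0<p<1/2$, and $d=o(n^{2p})$. Take $w=\kappa\ell$, with $\kappa\to\infty$ and $\kappa^2\sqrt d=o(n^p)$. Subtract $\kappa n^{1-2p}\operatorname{saw}(\bar y)$ from $\hat\theta$, giving up equivariance. The estimate changes by $o(n^{-p})$ uniformly. The calculation above, without the pair, shows that $CV_d$ falls by $(2+o_P(1))\kappa n^{-2p}$, which is of larger order than the loss.

The estimator in Theorem 1(b) was built to defeat CV. We now turn to estimators that minimize a fixed loss function. For $1/2<q<1$ and $0<\lambda\le1$, let

$$\rho(u)=(1-\lambda)u^2+\lambda|u|^q,\qquad \psi=\rho',\qquad M(t)=\frac1n\sum_{i=1}^n\rho(y_i-t),$$

and let $\hat\theta$ be the smallest minimizer of $M$. For $\lambda=1$ this is the $L_q$ estimator. It is the maximum likelihood estimator in the cusped location model studied by Daniels (1961).

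**Condition F.** $F$ has moments of all orders. Its density $f$ is symmetric, nonincreasing on $[0,\infty)$ and absolutely continuous, with $\int f'^2<\infty$.

The Normal and double exponential distributions satisfy this condition, as do finite scale mixtures of Normals. Put $\mu(t)=E\rho(y-t)$. By symmetry and unimodality, $\mu$ is even and nondecreasing on $[0,\infty)$. With $\psi_q(u)=q\operatorname{sgn}(u)|u|^{q-1}$,

$$\mu''(t)=2(1-\lambda)-\lambda\int\psi_q(u)f'(u+t)\,du.$$

This is continuous, since $\psi_q\in L^2+L^\infty$ and $f'\in L^2\cap L^1$. Also $a=\mu''(0)>0$.

**Theorem 2** *Suppose Condition F holds and $d=o(n)$, and let*

$$\gamma=\frac{4(1-q)}{3-2q}.$$

*Then $\hat\theta$ is differentiable with $h=\psi/a$, and the following hold.*

*(a) If $K^2d/n^\gamma\to0$, then $n\operatorname{ave}(CV_d-RSS)\xrightarrow{P}0$.*

*(b) If $K^2d/n^\gamma\to\infty$ and $K\to\infty$, then $n\operatorname{ave}(CV_d-RSS)\xrightarrow{P}2\operatorname{Cov}(y,h(y))$.*

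The limit in (b) is the proper adjustment, and it is the limit of the expectation in both cases. Informally, the estimator responds to a change in the data by jumping rather than drifting, and CV sees the adjustment only if some groups lie close to a large jump.

The length of these jumps is

$$\delta=n^{-1/(3-2q)},$$

the scale at which the random roughness of $M$ balances its mean curvature, as in Kim and Pollard (1990). Tibshirani (2015) and Mikkelsen and Hansen (2018) showed in other settings that jumps contribute degrees of freedom. The thinness of the set of possible minimizers, used in Step 5, is analogous to a phenomenon for Burgers' equation (Sinai, 1992).

**Proof:** Note that $(K\ell/\delta)^2=K^2d/n^\gamma$. Put $s_0=1/(n\log n)$ and $G=M-\mu$. Steps 1 to 6 concern a single group, with empirical distribution $F_n$.

*Step 1: Difference quotients.* Fix $1<\beta<3-2q<\beta'<2$, and let $\pi(v)=\min(v^\beta,v^{\beta'})$. For a finite signed measure $\nu$ and a point $u$, put $H(y)=\nu(-\infty,y]-\nu(-\infty,u]$. We claim that

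$$\sup_t\left|\frac{\int(|y-t|^q-|y-u|^q)\,d\nu(y)}{|t-u|+s_0}\right|^2\le C\int\frac{H(y)^2}{\pi(|y-u|+s_0)}\,dy.\tag{5}$$

Take $u=0$, $s=|t|+s_0$ and $g(y)=(|y-t|^q-|y|^q)/s$. Since $g$ vanishes at $\pm\infty$, integration by parts gives $\int g\,d\nu=-\int g'H$. By the Cauchy–Schwarz inequality, it suffices to bound $\int g'(y)^2\pi(|y|+s_0)\,dy$.

On $|y|\le2s$ we have $\int g'^2\le Cs^{2q-3}$, and the weight is at most $Cs^{3-2q}$. On $|y|>2s$ the integrand is at most $C|y|^{2q-4}\pi(|y|)$, which is integrable on the line. This proves (5).

The choice of $\beta$ and $\beta'$ also gives

$$\int_0^\infty\frac{\min(v,1)+n^{-1}\log n}{\pi(v+s_0)}\,dv\le C.\tag{6}$$

*Step 2: Differentiability.* Apply (5) with $\nu=F_n-F$ and $u=0$. Binomial moment bounds give $\|H(y)\|_m^2\le C_m\{\min(|y|,1)+1/n\}/n$ for every $m\ge2$. The quadratic part of $\rho$ contributes at most $2|\bar y|$ to a difference quotient of $G$. By (6) and Minkowski's inequality,

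$$\Gamma=\sup_t\frac{|G(t)-G(0)|}{|t|+s_0}\qquad\text{satisfies}\qquad\|\Gamma\|_m\le C_mn^{-1/2}.\tag{7}$$

Since $M(\hat\theta)\le M(0)$, we have $c\min(\hat\theta^2,1)\le\Gamma(|\hat\theta|+s_0)$. Hence $|\hat\theta|\le s_0+C\Gamma(1+\hat\theta^2)$. Also $\rho(\hat\theta)\le2M(\hat\theta)+2M(0)\le4M(0)$, so all moments of $\hat\theta$ are bounded. It follows that

$$\|\hat\theta\|_m\le C_mn^{-1/2}\quad\text{for every }m.\tag{8}$$

By scaling, $\int\{\psi_q(y-s)-\psi_q(y)\}^2dy=C|s|^{2q-1}$. Since $f$ is bounded,

$$\|G'(t)-G'(u)\|_2\le Cn^{-1/2}|t-u|^{q-1/2}.\tag{9}$$

The function $G$ is absolutely continuous. Integrating (9) gives

$$M(t)-M(0)=at^2/2+G'(0)t+o_P(1/n),$$

uniformly for $|t|\le Bn^{-1/2}$ with $B$ fixed. Thus $\hat\theta=n^{-1}\sum\psi(y_i)/a+o_P(n^{-1/2})$. By (8) and the uniform integrability of $n\hat\tau^2$, the remainder satisfies $ER_n^2=o(1/n)$.

*Step 3: A monotone family of samples.* Choose $0<b_1<b_2$ so small that $f>0$ and $\rho''<0$ on $[b_1,b_2]$. Choose $J=[-b,b]$, with $0<b<b_1$, so that $\rho''<0$ on $[b_1-b,b_2+b]$ and $\mu''\ge a/2$ on $J$.

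Let $T$ be the decreasing map that carries $N(0,1)$ to the law of $y$ given $b_1<y<b_2$. Its derivative is bounded, and is bounded away from zero on compact sets. Let $I=\{i:b_1<y_i<b_2\}$, and write $y_i=T(z_i)$ for $i\in I$. Let $X$ be the mean of these $z_i$, with $X=0$ if $I$ is empty.

Let $\mathcal G$ be generated by $I$, the observations outside $I$, and the deviations $z_i-X$. Given $\mathcal G$, with $I$ nonempty, $X$ is $N(0,1/|I|)$. Hence $\|X\|_m\le C_mn^{-1/2}$.

For real $x$, define $M_x$ by replacing $y_i$ in $M$ with $T(z_i-X+x)$ for each $i\in I$. The family $(M_x)$ is $\mathcal G$-measurable, and $M_X=M$. For $t\in J$,

$$0\le-\partial_t\partial_xM_x(t)\le C,\qquad|\partial_t^2(M_x-M_{x'})(t)|\le C\min(1,|x-x'|).\tag{10}$$

Let $\mathcal E_0\in\mathcal G$ be the event that at least $c_1n$ indices in $I$ have $|z_i-X|\le2$. For small $c_1$ its complement has exponentially small probability. On $\mathcal E_0$,

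$$-\partial_t\partial_xM_x(t)\ge c_2>0\qquad\text{for }|x|\le1,\ t\in J.\tag{11}$$

Let $A(x)$ be the smallest minimizer of $M_x$ on $J$. By (10), $A$ is nondecreasing. If $\hat\theta\in J$, then $\hat\theta=A(X)$.

Put $G_0=M_0-\mu$. On $J$, the first two derivatives of $G_0-G$ are bounded by $C|X|$. So (7) and (9) hold for $G_0$ on $J$. Call the corresponding supremum $\Gamma_0$, and put $\Lambda=1+\sqrt n\,\Gamma_0$. Then $\Lambda$ is $\mathcal G$-measurable, and its moments of every order are bounded. As in Step 2,

$$|A(x)|\le s_0+C(\Gamma_0+|x|).\tag{12}$$

Fix $0<c_0\le1/2$ such that $M_x-G_0$ has second derivative at least $a/4$ on $J$ whenever $|x|\le c_0$. Let $\mathcal E_1=\mathcal E_0\cap\{|X|\le c_0\}$. For $0<\eta\le n^{-1/2}$, define

$$\omega(\eta)=\{A(X+\eta)-A(X-\eta)\}\,1_{\mathcal E_1}.$$

*Step 4: Moments of $\omega$.* Fix $u$. The values $x$ with $A(x-\eta)<u\le A(x+\eta)$ form an interval of length at most $2\eta$. By (12), they satisfy $1+nu^2\le C\Lambda^2(1+nx^2)$. On $\mathcal E_0$, the conditional density of $X$ is at most $C\sqrt n/(1+nx^2)$. So on $\mathcal E_0$,

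$$P\{A(X-\eta)<u\le A(X+\eta)\mid\mathcal G\}\le\frac{C\eta\sqrt n\,\Lambda^2}{1+nu^2}.\tag{13}$$

Integrating over $u$ gives

$$E\omega(\eta)\le C\eta.\tag{14}$$

Now suppose $s<\omega(\eta)\le2s$. Put $t_1=A(X-\eta)$ and $t_2=A(X+\eta)$, and let $t_0$ be their midpoint. Their minimizing properties and (10) give

$$M(t_1)+M(t_2)-2M(t_0)\le C\eta s.$$

The interval $(t_1,t_2]$ contains a point $u$ of the grid $s(\mathbb Z+\frac12)$. The left side above is at least $as^2/16-\Omega(u,s)$, where

$$\Omega(u,s)=\int_{J\cap[u-2s,u+2s]}|G_0'(v)-G_0'(u)|\,dv.$$

Thus $\Omega(u,s)\ge as^2/32$ if $s\ge C_1\eta$, for a suitable constant $C_1$.

By (9) and Chebyshev's inequality, the $\mathcal G$-measurable event $\{\Omega(u,s)\ge as^2/32\}$ has probability at most $Cn^{-1}s^{2q-3}=C(\delta/s)^{3-2q}$. By Hölder's inequality, the expectation of $\Lambda^2$ on this event is at most $C(\delta/s)^\beta$. The sum of $(1+nu^2)^{-1}$ over the grid is at most $C/(s\sqrt n)$. So (13) yields

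$$P\{s<\omega(\eta)\le2s\}\le C\,\frac\eta s\left(\frac\delta s\right)^{\beta}\qquad\text{for }s\ge C_1\eta.$$

Multiply by $4s^2$ and sum over $s=2^j(C_1\eta+\delta)$, $j\ge0$. The series converges because $\beta>1$. Using (14) for the smaller values of $\omega$, we obtain

$$E\omega(\eta)^2\le C\eta(\eta+\delta).\tag{15}$$

*Step 5: Small increments are negligible.* We show that

$$E\min\{\omega(\eta),\tau\}=o(\eta)\qquad\text{if }1/n\le\tau=o(\delta).\tag{16}$$

Let $\mathcal B_u\in\mathcal G$ be the event that some value of $A$ lies within $\tau$ of $u$. Then $\min\{\omega(\eta),\tau\}$ is at most the measure of those $u\in(A(X-\eta),A(X+\eta)]$ for which $\mathcal B_u$ occurs. By (13),

$$E\min\{\omega(\eta),\tau\}\le C\eta\int\frac{E(\Lambda^2;\,\mathcal B_{v/\sqrt n})}{1+v^2}\,dv.$$

By dominated convergence, it suffices to prove that $P(\mathcal B_u)\to0$ when $u=v/\sqrt n$ with $v$ fixed.

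Fix an integer $m$, and put $s_j=\tau(\delta/\tau)^{j/(m+1)}$ for $1\le j\le m$. On $\mathcal B_u$, some $t$ within $\tau$ of $u$ minimizes some $M_x$ on $J$. The second differences of $M_x$ at $t$ are then nonnegative. By (10) and the boundedness of $\mu''$ on $J$, for large $n$,

$$G(t+s_j)+G(t-s_j)-2G(t)\ge-Cs_j^2\qquad(1\le j\le m).$$

Replacing $t$ by $u$ changes the left side by at most

$$\int_{u-\tau}^{u+\tau}|G'(z+s_j)+G'(z-s_j)-2G'(z)|\,dz=O_P(\tau n^{-1/2}s_j^{q-1/2}).$$

Since $\tau\ll s_j\ll\delta$, both this error and $s_j^2$ are of smaller order than $n^{-1/2}s_j^{q+1/2}$. So $\mathcal B_u$ implies $\min_jY_j\ge-o_P(1)$, where

$$Y_j=\frac{G(u+s_j)+G(u-s_j)-2G(u)}{n^{-1/2}s_j^{q+1/2}}=\frac{\lambda}{\sqrt{ns_j}}\sum_{i=1}^n\left\{\chi\Big(\frac{y_i-u}{s_j}\Big)-E\chi\Big(\frac{y_i-u}{s_j}\Big)\right\}.$$

Here $\chi(z)=|z-1|^q+|z+1|^q-2|z|^q$ is bounded and integrable.

The normalized summands are uniformly small, because $ns_1\to\infty$. Each variance tends to $\lambda^2f(0)\int\chi^2>0$. For $j<j'$, the covariance is $O\{(s_j/s_{j'})^{1/2}\}\to0$. By the Lindeberg theorem, the $Y_j$ converge jointly to independent centered Normal variables. Thus $\limsup P(\mathcal B_u)\le2^{-m}$ for every $m$, which proves (16).

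*Step 6: Deletion.* Let $\mathcal E$ be the event that all of the following hold:

- $\mathcal E_1$ occurs and $\hat\theta\in J$;
- $n^{-1}\sum y_i^4\le C$;
- every interval of length $v$ has $F_n$-mass at most $C(v+n^{-1}\log n)$, for every $v$.

For large $C$ we have $P(\mathcal E^c)=O(1/n)$. For the last requirement, apply a Chernoff bound to a partition of the line into intervals of $F$-mass about $n^{-1}\log n$.

Let $M^S$ be the objective function computed from $S$. Put $\Delta_S=\hat\theta^S-\hat\theta$ and

$$L_S=\sup_t\frac{|(M^S-M)(t)-(M^S-M)(\hat\theta)|}{|t-\hat\theta|+s_0}.$$

Apply (5) with $u=\hat\theta$, taking $\nu$ to be the empirical distribution of $S$ minus $F_n$. By the hypergeometric variance formula, $E_SH(y)^2$ is at most $d/r^2$ times the $F_n$-mass between $u$ and $y$. The quadratic part of $\rho$ contributes at most $2|\bar y_S-\bar y|$ to $L_S$. Using (6), we find that on $\mathcal E$

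$$E_SL_S^2\le C\ell^2,\qquad E_S(\bar y_D-\bar y)^4\le C/d^2.\tag{17}$$

The second bound uses Theorem 4 of Hoeffding (1963): the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

We next show that, on $\mathcal E$,

$$|\Delta_S|\le2\omega(\eta)\quad\text{if}\quad\hat\theta^S\in J,\quad|\Delta_S|>s_0,\quad4L_S/c_2\le\eta\le n^{-1/2}.\tag{18}$$

Suppose $t=\hat\theta^S>\hat\theta$; the other case is symmetric. Since $M^S(t)\le M^S(\hat\theta)$, we have $M(t)-M(\hat\theta)\le2L_S(t-\hat\theta)$. Put $t'=A(X+\eta)$. If $t\le t'$, there is nothing to prove. Otherwise, (11) and $M(t')\ge M(\hat\theta)$ give

$$0\le M_{X+\eta}(t)-M_{X+\eta}(t')\le2L_S(t-\hat\theta)-c_2\eta(t-t').$$

Hence $t-t'\le(t-\hat\theta)/2$, so $t-\hat\theta\le2(t'-\hat\theta)$. This proves (18).

By (1) and (2),

$$n(CV_d-RSS)=-2nE_S[(\bar y_D-\bar y)\Delta_S]+nE_S[\Delta_S(\hat\theta^S+\hat\theta-2\bar y)].\tag{19}$$

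Differentiability and $d=o(n)$ give $\|\Delta_S\|_2=o(n^{-1/2})$. So the last term tends to zero in $L^1$.

Let $j^*$ be the largest $j$ with $2^j\ell\le n^{-1/2}$. Call the pair consisting of the data and $S$ *exceptional* if $\mathcal E$ fails, or $\hat\theta^S\notin J$, or $4L_S/c_2>2^{j^*}\ell$. By (8) and (17), this has probability $O(d/n)$. Hölder's inequality with exponents $8,8,4/3$ bounds the $L^1$ contribution of exceptional pairs to the first term of (19) by

$$Cn\cdot d^{-1/2}\cdot n^{-1/2}\cdot(d/n)^{3/4}=C(d/n)^{1/4}\to0.$$

Pairs with $|\Delta_S|\le s_0$ contribute at most $Cns_0\to0$.

Classify the remaining pairs by the least $j\ge0$ with $4L_S/c_2\le2^j\ell$. By (17), class $j$ has $P_S$-probability at most $C4^{-j}$. Apply (18), together with Hölder's inequality with exponents $4,4/3$. We obtain $n(CV_d-RSS)=U+V$, where

$$E|U|\to0,\qquad|V|\le\frac C\ell\sum_{j=0}^{j^*}2^{-3j/2}\,\omega(2^j\ell).\tag{20}$$

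*Step 7: Averaging over groups.* In both cases $\operatorname{ave}U\to0$ in $L^1$.

In case (a), $K\ell=o(\delta)$. By (20),

$$E\min(|V|,K)\le\frac C\ell\sum_{j=0}^{j^*}2^{-3j/2}\,E\min\{\omega(2^j\ell),\,2^{3j/2}K\ell\}.$$

Each term tends to zero by (16), and is at most $C2^{-j/2}$ by (14). So $E\min(|V|,K)\to0$. Since $E\min(\operatorname{ave}|V|,1)\le E\min(|V|,K)$, part (a) follows.

In case (b), (15), (20) and Minkowski's inequality give $EV^2\le C(1+\delta/\ell)$. The variance of $\operatorname{ave}V$ is therefore at most $C\{1/K+\delta/(K\ell)\}$, which tends to zero. Finally, by differentiability,

$$nE(CV_d-RSS)=n\{E(\hat\theta^S)^2-E\hat\theta^2+2E(\bar y\hat\theta)\}\to2\operatorname{Cov}(y,h(y)).$$

So $EV$ has the same limit, and part (b) follows. ∎

**Remark 3** For leave-one-out CV with $n\asymp N^{2p}$, case (a) holds when $p>p_q$ and case (b) when $p<p_q$, where

$$p_q=\frac1{2+\gamma}=\frac{3-2q}{10-8q}.$$

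As $q$ ranges over $(1/2,1)$, $p_q$ ranges over $(1/3,1/2)$. We do not treat the critical case $K^2d\asymp n^\gamma$.

**Remark 4** Part (a) allows $K=1$. So for fixed $d$, a differentiable estimator cannot always be replaced by its linear part in CV with error $o_P(1/n)$. The expansion used to prove Corollary 1 of Altman and Léger needs a stronger assumption than differentiability.

## 3 Examples

Throughout this section $K\to\infty$ and $d=o(n)$. By (2) and uniform integrability, $n\operatorname{ave}(RSS-Q)\to\sigma_h^2-2\operatorname{Cov}(y,h)$ in probability. Under Condition F, Theorem 2 therefore gives

$$n\operatorname{ave}(CV_d-Q)\xrightarrow{P}\begin{cases}\operatorname{Var}\{h(y)-y\}-\sigma^2,&K^2d/n^\gamma\to0,\\ \sigma_h^2,&K^2d/n^\gamma\to\infty.\end{cases}\tag{21}$$

Above the threshold, CV ranks these estimators by their loss. Below it, CV ranks them by their distance from the group means.

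**Corollary 1** *Let $F$ be standard Normal, and let CV choose between the mean and an estimator of Theorem 2 with $\sigma_h^2<3$. If $K^2d/n^\gamma\to\infty$, CV is loss optimal. If $K^2d/n^\gamma\to0$, it selects the estimator with the larger loss with probability tending to 1.*

**Proof:** Integration by parts gives $a=E\{y\psi(y)\}$, so $\operatorname{Cov}(y,h)=1$. Since $h$ is not linear, $\sigma_h^2>1$. The limits in (21) are $\sigma_h^2-2<1$ and $\sigma_h^2>1$. For the mean, the limit is 1 in both cases by (4). ∎

For the $L_q$ estimator with Normal errors,

$$\sigma_h^2=\frac{E|y|^{2q-2}}{(E|y|^q)^2}.$$

The table gives the limits of $n$ times the difference between the $L_q$ estimator and the mean, for the loss and for the leave-one-out criterion. The entries come from the formulas above rather than from simulation.

| $q$ | $\gamma$ | $p_q$ | Loss, and CV for $p<p_q$ | CV for $p_q<p<1/2$ |
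|---|---|---|---|---|
| 0.75 | 2/3 | 3/8 | 1.71 | −0.29 |
| 0.80 | 4/7 | 7/18 | 1.32 | −0.68 |
| 0.90 | 1/3 | 3/7 | 0.85 | −1.15 |

For every $q$, $\sigma_h^2\to1$ as $\lambda\to0$. So for every $p\in(1/3,1/2)$, Corollary 1 supplies a fixed M-estimator that leave-one-out CV wrongly prefers to the mean under Normal errors. With other errors the cost can be arbitrarily large.

**Corollary 2** *Fix $q\in(1/2,1)$, suppose $K^2d/n^\gamma\to0$, and let CV choose among finitely many values of $\lambda\in(0,1]$. For every $F$ satisfying Condition F, it selects the smallest value with probability tending to 1. For the two values $1/2$ and $1$, the limiting ratio of the selected loss to the smallest loss is unbounded as $F$ ranges over mixtures of two centered Normals.*

**Proof:** Let $h_\lambda$ and $a_\lambda$ be the values of $h$ and $a$ for a given $\lambda$. Then

$$h_\lambda(y)=(1-c_\lambda)y+c_\lambda h_1(y),\qquad c_\lambda=\frac{\lambda a_1}{2(1-\lambda)+\lambda a_1}.$$

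Hence $\operatorname{Var}(h_\lambda-y)=c_\lambda^2\operatorname{Var}(h_1-y)$ is strictly increasing in $\lambda$, and (21) gives the first assertion.

Now take $F=\frac12N(0,1)+\frac12N(0,B^2)$ and let $B$ increase. Then $a_1$ stays bounded away from zero and infinity, and $E\psi_q^2$ stays bounded. So $\operatorname{Var}(h_1)$ is bounded. Since $yh_1(y)\ge0$, we have $\operatorname{Var}(h_{1/2})\ge(1-c_{1/2})^2B^2/2\to\infty$. ∎

## 4 Conclusion

In the one-way layout, any rate slower than $N^{1/2}$ makes a validation sample or an adjusted residual sum of squares loss optimal. For leave-one-out CV, differentiability gives the same guarantee only for rates up to $N^{1/4}$. At every rate strictly between $N^{1/3}$ and $N^{1/2}$, a fixed M-estimator already makes it select the worse of two candidates with probability tending to 1. We have not shown that $N^{1/3}$ is the limit for all M-estimators.

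As in Altman and Léger's analysis, the difficulty lies in the cross-product term. For CV, that term can owe its zero expectation to groups so rare that none appears in the data. Deleting more observations makes the sensitivity of the estimator visible in more groups. The amount needed is modest: when $K\to\infty$, deleting a fraction of order $1/K$ of each group suffices for every pair of differentiable estimators with unequal variances.
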